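\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\etahat}{\widehat{\eta}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\that}{\widehat{t}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\kl}{\operatorname{kl}}

\title{A Counting Proof of Optimal Domain Adaptation\\ for the Controlled Discovery Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier with a budget on its positive predictions can be learned without target labels, provided the source and target posteriors order the instances in the same way. \citet{scott19} proved this for two estimators, by two separate analyses of their random thresholds. We derive both results, at full strength, from one short argument that counts the unlabeled points in two fixed sets. The only concentration result used is Hoeffding's bound for a binomial variable. The required consistency of kernel logistic regression is proved here as well. The argument also shows that the kernel estimator is consistent with its two slack parameters set to zero.
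\end{abstract}

\section{Introduction}

In semi-supervised domain adaptation, labels come from one distribution and predictions are judged on another, from which only features are observed. \citet{scott19} showed that optimal prediction is possible for very dissimilar distributions if the aim is to detect as many positives as possible while flagging at most a fraction $\alpha$ of the instances. This aim is called the \emph{controlled discovery rate} (CDR) criterion.

His main result is that two estimators recover the optimal target classifier (Theorems 4 and 5 of that paper, combined in its Corollary 6). One starts from a uniformly accurate estimate of the source posterior, and the other from kernel logistic regression (KLR). Each has its own proof, which controls an empirical process, bounds the error of a random threshold, and converts that bound into one for the estimated set.

We observe that both estimators accept a point exactly when few unlabeled points outscore it. Two counts then settle every point that has an accurate score and is not close to the decision boundary. Points with inaccurate scores are left out of the counts, so the same argument covers both kinds of posterior estimate.

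\subsection{Notation}

We keep the notation of \citet{scott19}. Features lie in $\sX\subset\R^d$ and labels in $\{0,1\}$. A joint law $Q$ has feature marginal $Q_X$, class-conditional laws $Q_0,Q_1$, prior $\pi_Q=Q(Y=1)\in(0,1)$, and posterior $\eta_Q(x)=Q(Y=1\mid X=x)$. The same conventions apply to a law $P$. We abbreviate $Q_X(\{x:s(x)>v\})$ to $Q_X(s>v)$ and write $\Delta$ for symmetric difference. All functions and estimators are measurable.

\subsection{Objective}

The data are two independent i.i.d.\ samples: $(X_i,Y_i)$, $1\le i\le m$, from the source $P$, and $X_{m+1},\dots,X_{m+n}$ from the target marginal $Q_X$. Let $\Qhat_X$ be the empirical measure of the second sample. The task is to estimate the set on which the CDR-optimal classifier for $Q$ predicts 1.

\subsection{Covariate Shift with Posterior Drift}

Scott's model links the two domains through their posteriors alone.
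\begin{description}
\item[(CSPD)] $\eta_P=\phi\circ\eta_Q$ for some strictly increasing $\phi:[0,1]\to[0,1]$.
\end{description}
The function $\phi$ is unknown and may be discontinuous.

\subsection{Contributions}

Our contribution is Proposition~\ref{prop:count}, of which both estimation theorems are instances. Theorems~\ref{thm:gnp}, \ref{thm:unif}, \ref{thm:klr} and Corollary~\ref{cor:da} carry the same numbers as their counterparts in \citet{scott19}. The proofs compare as follows.

\begin{center}
\small
\begin{tabular}{lll}
\hline
Step & \citet{scott19} & This paper\\
\hline
Unlabeled sample & Dvoretzky--Kiefer--Wolfowitz (DKW) & two binomial counts\\
 & and Vapnik--Chervonenkis inequalities & \\
Error of the threshold & a two-sided lemma for each estimator & not needed\\
Error of the set & a calculation for each estimator & one inclusion\\
Consistency of KLR & cited from \citet[Thm.~35]{steinwart03} & proved in Lemma~\ref{lem:klr}\\
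\hline
\end{tabular}
\end{center}

The estimators are unchanged, ties among scores are allowed, and no hypothesis is added. For KLR the shorter proof gives more. The density ratio may be unbounded, the regularization condition $m\lambda^2\to\infty$ weakens to $m\lambda\to\infty$, and the slack parameters need not depend on the desired accuracy.

\subsection{Outline}

Section~\ref{sec:gnp} recalls the criterion and Section~\ref{sec:related} credits earlier work. Section~\ref{sec:est} states the counting bound and its two consequences, which Section~\ref{sec:da} transfers to the target problem. All proofs are in the appendix.

\section{The Generalized Neyman-Pearson Criterion}
\label{sec:gnp}

A randomized classifier $g:\sX\to[0,1]$ has power $B_Q(g)=\int g\,dQ_1$ and size $A_Q(g)=\int g\,dQ_0$. For $0\le\theta_0<\theta_1\le1$, put $L_j(g)=\theta_jB_Q(g)+(1-\theta_j)A_Q(g)$. Scott's generalized Neyman-Pearson problem at level $\alpha\in(0,1]$ is
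\begin{equation}
\label{eq:gnp}
\text{maximize } L_1(g)\quad\text{subject to } L_0(g)\le\alpha .
\end{equation}
The CDR criterion has $\theta_1=1$ and $\theta_0=\pi_Q$, so that $L_0(g)=\int g\,dQ_X$.

\begin{thm}
\label{thm:gnp}
There are $t,q\in[0,1]$ for which $g^*=\mathbf 1_{\{\eta_Q>t\}}+q\mathbf 1_{\{\eta_Q=t\}}$ satisfies $L_0(g^*)=\alpha$. Every such $g^*$ solves \eqref{eq:gnp}.
\end{thm}

\emph{Remark:} The original statement has $q\in[0,1)$, but the endpoint must be allowed. Take $Q_X$ uniform on $[0,1]$, $\eta_Q(x)=\min(x,1/2)$, and the CDR criterion with $\alpha=1/2$. Feasibility forces $t\ge1/2$, and then every rule with $q<1$ has less power than the indicator of $[1/2,1]$. This does not affect the estimation results.

\section{Related Work}
\label{sec:related}

\textbf{Optimal Classifiers}: The optimality of a posterior level set under a mass constraint, and its invariance under increasing transformations, appear in \citet{clemencon07}; see also \citet{tasche18}. Our proof of Theorem~\ref{thm:gnp} is the classical sign argument of Neyman and Pearson, applied directly to \eqref{eq:gnp}.

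\medskip\noindent
\textbf{Plug-in Level Sets}: Scott's proof of Theorem~\ref{thm:unif} adapts \citet{lei14}. Bounds of the same form are given by \citet[Thm.~14]{sadinle19} and, under a generalization of \textbf{(CSPD)}, by \citet[Thm.~2]{wang25}. These assume sup-norm accuracy and so do not cover Theorem~\ref{thm:klr}, for which we know of no earlier proof besides Scott's. Confining the errors of a plug-in rule to a band around the threshold is standard \citep{audibert07}.

\medskip\noindent
\textbf{Ranks and Sample Quantiles}: \citet{denis15} define a classifier with reject option through the rank of a score in an unlabeled sample, which is the form we use. They prove risk consistency for posterior estimates that converge in probability. Their analysis uses the DKW inequality and assumes that the true and estimated scores have continuous distributions. Controlling a sample quantile by two binomial tails is classical \citep[Sec.~2.3.2]{serfling80}. We apply that device to sets from which the inaccurately scored points have been removed.

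\medskip\noindent
\textbf{Kernel Logistic Regression}: Consistency of KLR is well known \citep{steinwart03,zhang04,steinwart08}, and we claim no novelty for Lemma~\ref{lem:klr}. Its proof combines the leave-one-out stability argument of \citet{bousquet02} and \citet{zhang03} with Pinsker's inequality. We include it so that the simplification does not rest on a cited consistency theorem.

\section{Estimators for the CDR Criterion}
\label{sec:est}

From now on $\sX$ is compact, as in the original results.

\subsection{Distributional Assumptions}

Let $F(v)=Q_X(\eta_P\le v)$. The assumptions are those of \citet{scott19}, with $t$ standing for his $t_{P,Q,\alpha}$.
\begin{description}
\item[(A)] For some $t\in(0,1]$, the set $G=\{\eta_P\ge t\}$ has $Q_X(G)=\alpha$.
\item[(B)] For some $\delta_0,b_1,b_2,\kappa>0$,
\[
b_1|\delta|^\kappa\le|F(t+\delta)-F(t)|\le b_2|\delta|^\kappa\qquad\text{whenever }|\delta|\le\delta_0 .
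\]
\item[(C)] $\operatorname{supp}Q_X\subseteq\operatorname{supp}P_X$.
\item[(C$'$)] $Q_X\le c_0P_X$ for some constant $c_0$.
\end{description}
The upper bound in \textbf{(B)} excludes an atom at $t$, so $F(t)=1-\alpha$. The lower bound then gives $0<\alpha<1$.

\subsection{The Estimation Problem}

An estimate $\Ghat$ is judged by $Q_X(\Ghat\Delta G)$. Given a score $s:\sX\to\R$, a level $a$ and an offset $\beta\ge0$, define the \emph{rank rule}
\begin{equation}
\label{eq:rank}
\Ghat(s,a,\beta)=\bigl\{x:\ \Qhat_X\bigl(s>s(x)+\beta\bigr)\le a\bigr\}.
\end{equation}
It accepts $x$ when at most a fraction $a$ of the unlabeled points outscore $x$ by more than $\beta$.

\begin{prop}
\label{prop:count}
Assume \textbf{(A)} and \textbf{(B)}. Let $0<u\le\delta_0/4$ and $w=b_1u^\kappa/2$. Fix $s$, $a$ and $\beta\in[0,u]$, and let $W=\{|s-\eta_P|\le u\}$. If
\begin{equation}
\label{eq:hyp}
Q_X(W^c)+|a-\alpha|\le w,
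\end{equation}
then, with probability at least $1-2e^{-2nw^2}$,
\[
Q_X\bigl(\Ghat(s,a,\beta)\,\Delta\,G\bigr)\le Cu^\kappa,\qquad\text{where } C=b_1/2+2\cdot4^\kappa b_2 .
\]
\end{prop}

Since the samples are independent, the proposition applies conditionally to any score computed from the labeled data.

\subsection{A result for sup-norm accurate posterior estimates}

\begin{defn}
Let $\delta_m,\tau_m$ be positive sequences with limit $0$. An estimate $\etahat_P$ computed from the labeled sample is $(\delta_m,\tau_m)$-accurate if $P^m(\|\etahat_P-\eta_P\|_\infty\ge\delta_m)\le\tau_m$ for all large $m$.
\end{defn}

The supremum may be taken over $\sX$ or only over $\operatorname{supp}P_X$.

Scott's first estimator is $\Ghat_1=\{\etahat_P\ge\that_1\}$, where $\that_1$ is the $j$th smallest of the $n$ unlabeled scores $\etahat_P(X_i)$ and $j=\lfloor n(1-\alpha)\rfloor$. Now $\etahat_P(x)\ge\that_1$ holds exactly when at most $n-j$ of these scores exceed $\etahat_P(x)$. Hence
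\begin{equation}
\label{eq:G1}
\Ghat_1=\Ghat\bigl(\etahat_P,\lceil n\alpha\rceil/n,0\bigr).
\end{equation}

\begin{thm}
\label{thm:unif}
Suppose \textbf{(A)}, \textbf{(B)} and \textbf{(C)} hold and $\etahat_P$ is $(\delta_m,\tau_m)$-accurate. Given $r>0$, there is $c>0$ such that, for all large $m$ and $n$,
\[
\Pr\left(Q_X(\Ghat_1\Delta G)\le c\Bigl\{\delta_m^\kappa+\Bigl(\frac{\log n}{n}\Bigr)^{1/2}\Bigr\}\right)\ge1-\tau_m-n^{-r}.
\]
\end{thm}

\subsection{A result for kernel logistic regression}

Let $k$ be a universal kernel. This means that $k$ is continuous and its reproducing kernel Hilbert space $\sH$ is uniformly dense in $C(\sX)$. Write $\ell(y,z)=\log(1+e^{-(2y-1)z})$ and $\sigma(z)=1/(1+e^{-z})$. The KLR estimate is $\etahat_P=\sigma\circ\fhat$, where $\fhat$ minimizes
\[
\frac\lambda2\|f\|_\sH^2+\frac1m\sum_{i=1}^m\ell(Y_i,f(X_i))\qquad\text{over } f\in\sH .
\]
With slack parameters $\beta,\gamma$ and $\epsilon_n=4(\log(n+1)/n)^{1/2}$, Scott's second estimator is
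\[
\Ghat_2=\{\etahat_P\ge\that_2\},\qquad
\that_2=\inf\bigl\{v:\Qhat_X(\etahat_P\ge v+\beta)\le\alpha+\gamma+\epsilon_n\bigr\}.
\]
Here $\etahat_P(x)\ge\that_2$ holds exactly when the condition in the infimum holds for every $v>\etahat_P(x)$. Letting $v$ decrease to $\etahat_P(x)$ gives
\begin{equation}
\label{eq:G2}
\Ghat_2=\Ghat(\etahat_P,\alpha+\gamma+\epsilon_n,\beta).
\end{equation}

\begin{thm}
\label{thm:klr}
Suppose \textbf{(A)} and \textbf{(B)} hold, together with \textbf{(C$'$)} or merely $Q_X\ll P_X$. Let $k$ be universal, and let $\lambda=\lambda_m\to0$ with $m\lambda\to\infty$. Given $\epsilon>0$, there are $\beta_0,\gamma_0>0$ such that
\[
\Pr\bigl(Q_X(\Ghat_2\Delta G)>\epsilon\bigr)\to0\qquad\text{as } m,n\to\infty,
\]
uniformly over $\beta\in[0,\beta_0]$ and $\gamma\in[0,\gamma_0]$.
\end{thm}

This contains the original theorem, because $\lambda\to0$ and $m\lambda^2\to\infty$ imply $m\lambda\to\infty$. It also shows that $\beta=\gamma=0$, or any nonnegative sequences tending to zero, give a single consistent algorithm.

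\section{Domain Adaptation for the CDR Criterion}
\label{sec:da}

The target set $G_{Q,\alpha}$ is a set of the form $\{\eta_Q\ge v\}$ with $Q_X$-measure $\alpha$. By Theorem~\ref{thm:gnp}, its indicator is CDR-optimal for $Q$. Any two such sets are nested and have equal measure, so they agree up to a $Q_X$-null set.

\begin{cor}
\label{cor:da}
Under \textbf{(CSPD)}, \textbf{(A)} and \textbf{(B)}, the set $G$ has this form. Therefore, when \textbf{(CSPD)} is added to their hypotheses, Theorems~\ref{thm:unif} and \ref{thm:klr} hold with $G_{Q,\alpha}$ in place of $G$.
\end{cor}

\section{Conclusions}

Scott's two estimators are rank rules, and the accuracy of a rank rule is certified by two binomial counts. His two theorems correspond to two choices of the single scale $u$. It shrinks with the sample sizes when a uniform rate for the posterior is available, and it stays fixed when only convergence in measure is known.

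\appendix

\section{Proofs}

Besides basic measure theory and convexity in Hilbert space, we use one inequality, due to \citet{hoeffding63}: for a fixed set $S$ and $w>0$,
\begin{equation}
\label{eq:hoeffding}
\Pr\bigl(\Qhat_X(S)\le Q_X(S)-w\bigr)\le e^{-2nw^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gnp}}

Let $\nu=\theta_0Q_1+(1-\theta_0)Q_0$, and take the least $t\in[0,1]$ with $\nu(\eta_Q>t)\le\alpha$. Then $\nu(\eta_Q\ge t)\ge\alpha$, so some $q\in[0,1]$ gives $L_0(g^*)=\alpha$.

Now take any such $t,q$. By Bayes' rule, $L_j(g)=\int g\,\psi_j(\eta_Q)\,dQ_X$, where $\psi_j(v)=\theta_jv/\pi_Q+(1-\theta_j)(1-v)/(1-\pi_Q)$. Expanding gives
\[
\psi_0(t)\psi_1(v)-\psi_1(t)\psi_0(v)=\frac{\theta_1-\theta_0}{\pi_Q(1-\pi_Q)}\,(v-t).
\]
Let $g$ be feasible. Put $v=\eta_Q$, multiply by $g^*-g$, and integrate. Since $(g^*-g)(\eta_Q-t)\ge0$,
\[
\psi_0(t)\,[L_1(g^*)-L_1(g)]\ \ge\ \psi_1(t)\,[\alpha-L_0(g)]\ \ge\ 0 .
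\]
Finally $\psi_0(t)>0$. Otherwise $\theta_0=0$ and $t=1$, which would give $L_0(g^*)=0<\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:count}}

The two sets to be counted are
\[
U=W\cap\{\eta_P>t-u\},\qquad V=W\cap\{\eta_P\le t+u\}.
\]
The lower bound in \textbf{(B)} and condition \eqref{eq:hyp} give
\[
Q_X(U)\ge\alpha+2w-Q_X(W^c)\ge a+w,\qquad
Q_X(V)\ge1-\alpha+2w-Q_X(W^c)\ge1-a+w .
\]
By \eqref{eq:hoeffding}, with probability at least $1-2e^{-2nw^2}$ we have both $\Qhat_X(U)>a$ and $\Qhat_X(V)>1-a$. Assume this, and note that $s>t-2u$ on $U$ and $s\le t+2u$ on $V$. Let $x\in W$.
\begin{itemize}
\item If $\eta_P(x)\le t-4u$, then $s(x)+\beta\le t-2u$. All sample points in $U$ are counted in \eqref{eq:rank}, so $x$ is rejected.
\item If $\eta_P(x)>t+4u$, then $s(x)+\beta>t+2u$. No sample point in $V$ is counted in \eqref{eq:rank}, so $x$ is accepted.
\end{itemize}
Both decisions agree with $G$. Thus
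\[
\Ghat(s,a,\beta)\,\Delta\,G\ \subseteq\ W^c\cup\{t-4u<\eta_P\le t+4u\},
\]
and by \eqref{eq:hyp} and \textbf{(B)} the right side has measure at most $w+2b_2(4u)^\kappa=Cu^\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}

Apply Proposition~\ref{prop:count} to \eqref{eq:G1}, conditionally on the labeled sample, with
\[
u^\kappa=\delta_m^\kappa+\frac1{b_1}\Bigl(\frac{2(r+1)\log n}{n}\Bigr)^{1/2}.
\]
For large $m$ and $n$ we have $u\le\delta_0/4$ and $|a-\alpha|\le1/n\le w$. Since $u\ge\delta_m$, accuracy and \textbf{(C)} give $Q_X(W^c)=0$, and hence \eqref{eq:hyp}, with probability at least $1-\tau_m$. Also $2e^{-2nw^2}\le2n^{-r-1}\le n^{-r}$. The theorem follows with $c=C\max\{1,\sqrt{2(r+1)}/b_1\}$. \qed

\subsection{Proof of Theorem~\ref{thm:klr}}

We use the following fact about KLR, which is proved below.

\begin{lem}
\label{lem:klr}
If $k$ is universal, $\lambda\to0$ and $m\lambda\to\infty$, then $\E\int(\etahat_P-\eta_P)^2\,dP_X\to0$.
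\end{lem}

Fix $u\in(0,\delta_0/4]$ with $Cu^\kappa\le\epsilon$, and set $\beta_0=u$ and $\gamma_0=w/3$. Once $\epsilon_n\le w/3$, Proposition~\ref{prop:count} applied conditionally to \eqref{eq:G2} gives, for all $\beta\in[0,\beta_0]$ and $\gamma\in[0,\gamma_0]$,
\[
\Pr\bigl(Q_X(\Ghat_2\Delta G)>\epsilon\bigr)\le P^m\bigl(Q_X(W^c)>w/3\bigr)+2e^{-2nw^2}.
\]
By Lemma~\ref{lem:klr} and Markov's inequality, $P_X(W^c)\to0$ in probability. Since $Q_X\ll P_X$, the same holds for $Q_X(W^c)$. So the right side, which does not involve $\beta$ or $\gamma$, tends to zero. \qed

\begin{proof}[Proof of Lemma~\ref{lem:klr}]
The loss $\ell(y,\cdot)$ is nonnegative, convex and 1-Lipschitz. For $f\in\sH$ and $x\in\sX$ we have $|f(x)|\le K\|f\|_\sH$, where $K^2=\max_{x\in\sX}k(x,x)$. Let $R(f)=\E_P\,\ell(Y,f(X))$.

\emph{Adding one example.} Draw an independent $(X_0,Y_0)\sim P$, and write
\[
\ell_i(f)=\ell(Y_i,f(X_i)),\qquad J(f)=\frac{m\lambda}2\|f\|_\sH^2+\sum_{i=1}^m\ell_i(f).
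\]
The continuous, strongly convex functions $J$ and $J+\ell_0$ have unique minimizers $\fhat$ and $f^+$. Put $D=\|\fhat-f^+\|_\sH$. Strong convexity, minimality of $f^+$ and the Lipschitz bound give, in that order,
\[
\frac{m\lambda}2D^2\le J(f^+)-J(\fhat)\le\ell_0(\fhat)-\ell_0(f^+)\le KD .
\]
Hence $\ell_0(\fhat)\le\ell_0(f^+)+2K^2/(m\lambda)$. As $f^+$ is symmetric in the $m+1$ examples, every fixed $h\in\sH$ satisfies
\[
(m+1)\,\E\ell_0(f^+)=\E\sum_{i=0}^m\ell_i(f^+)\le\E\,[J(h)+\ell_0(h)]=\frac{m\lambda}2\|h\|_\sH^2+(m+1)R(h).
\]
Since $\E R(\fhat)=\E\ell_0(\fhat)$, we obtain
\begin{equation}
\label{eq:oracle}
\E R(\fhat)\le R(h)+\frac\lambda2\|h\|_\sH^2+\frac{2K^2}{m\lambda}.
\end{equation}

\emph{From risk to posterior.} For $p\in[0,1]$ and $q\in(0,1)$, with $0\log0=0$,
\[
\kl(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}=\int_p^q\frac{v-p}{v(1-v)}\,dv\ge2(q-p)^2 .
\]
Let $R^*$ be the $P_X$-integral of the binary entropy of $\eta_P$. For bounded $f$, conditioning on $X$ gives
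\begin{equation}
\label{eq:kl}
R(f)-R^*=\int\kl(\eta_P,\sigma\circ f)\,dP_X\ge2\int(\sigma\circ f-\eta_P)^2\,dP_X .
\end{equation}
By \eqref{eq:oracle} and \eqref{eq:kl}, it remains to show that $\inf_{h\in\sH}R(h)\le R^*$.

For $0<\xi<1/2$, define a bounded function $f_\xi$ by $\sigma\circ f_\xi=\xi+(1-2\xi)\eta_P$. Both ratios in $\kl(\eta_P,\sigma\circ f_\xi)$ are at most $1/(1-2\xi)$, so $R(f_\xi)\le R^*-\log(1-2\xi)$. Continuous functions are dense in $L^1(P_X)$, and by universality so is $\sH$. As $R$ is 1-Lipschitz on $L^1(P_X)$, we get $\inf_{h\in\sH}R(h)\le R(f_\xi)$. Let $\xi\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:da}}

Let $v_*=\inf\{v\in[0,1]:\phi(v)\ge t\}$; the set is nonempty because $Q_X(G)=\alpha>0$. If $\phi(v_*)<t$, then $\eta_P$ takes no value in $(\phi(v_*),t)$. As there is no atom at $t$, the function $F$ is then constant on $[\phi(v_*),t]$, contrary to \textbf{(B)}. Hence $\phi(v_*)\ge t$ and $G=\{\eta_Q\ge v_*\}$, which has measure $\alpha$ by \textbf{(A)}. \qed

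\end{document}
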